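\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\D}{{\mathop{}\!\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ab}{{\mathbf{a}}}
\newcommand{\Pt}{\PP^{\operatorname{true}}}
\newcommand{\Ph}{\widehat{\PP}}
\newcommand{\Vt}{V^{\operatorname{true}}}
\newcommand{\Gt}{G^{\operatorname{true}}}
\newcommand{\Gr}{G^{\operatorname{rob}}}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}[defn]{Example}
\newtheorem{rem}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{s_asu}[defn]{Standing Assumption}

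\title[Wasserstein Robustness with Finitely Many States]{The Price of Wasserstein Robustness in Markov Decision Problems with Finitely Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Markov decision problems with $n$ states, discount factor $\alpha$, a Lipschitz reward, and an $L_P$-Lipschitz true kernel which lies in a $q$-Wasserstein ball around a reference kernel. For $\alpha L_P<1$, Neufeld and Sester bounded the difference between the non-robust and the robust value by a constant times the radius of the ball. We prove such a bound for $\alpha L_P\geq 1$, with a constant that depends on the state space only through $n$, and for $q=1$ we determine the best constant in this regime exactly. For every $q$, and for fixed $n$ and $L_P$, the best constant grows with the horizon $H=1/(1-\alpha)$ like $H$ if $L_P<1$, like $H^{1+1/q}$ if $L_P=1$, and like $H^{1+(n-1)/q}$ if $L_P>1$. In the last case we also find the leading coefficient. All lower bounds come from uncontrolled chains on the real line.
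\\ \\
\textbf{Keywords: }Markov Decision Process, Wasserstein Uncertainty, Distributionally Robust Optimization, Optimal Constants, Minimum Spanning Tree
\end{abstract}

\maketitle

\section{Introduction}
In a Markov decision problem an agent steers a random state by choosing actions, with the aim of maximizing an expected discounted sum of rewards, see \cite{puterman}. Since the transition kernel usually has to be estimated, the agent may prefer to optimize against the least favorable kernel close to the estimate. We refer to \cite{iyengar}, \cite{nilim} for such robust problems and to \cite{NSS}, \cite{NSQ} for the case in which closeness is measured by the Wasserstein distance of order $q$.

This protection has a price, namely the difference between the value $\Vt$ under the true kernel and the robust value $V$. Suppose that the reward is $L_r$-Lipschitz and that the true kernel is $L_P$-Lipschitz and belongs to the agent's Wasserstein ball of radius $\varepsilon$. Neufeld and Sester \cite[Theorem 3.1]{NS} proved that, if the discount factor $\alpha$ satisfies $\alpha L_P<1$, then
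\begin{equation}\label{eq_NS}
0\leq \Vt-V\leq \nu L_r\varepsilon K,\qquad K:=(1+\alpha)\sum_{i=0}^\infty\alpha^i\sum_{j=0}^iL_P^j=\frac{1+\alpha}{(1-\alpha)(1-\alpha L_P)}.
\end{equation}
Here $\nu=2$ in general, and $\nu=1$ if the ball is centered at the true kernel. A main attraction of \eqref{eq_NS} is that it does not depend on the geometry of the state space. Its main restriction is the condition $\alpha L_P<1$, which fails for all long horizons as soon as $L_P>1$.

The example in \cite{NS} has finitely many states, and so does the application of \eqref{eq_NS} to robust $Q$-learning in \cite[Proposition 11]{NSQ}. The goal of this note is to find out how far \eqref{eq_NS} can be improved when the number $n$ of states is known. On a \emph{fixed} finite set, some bound which is linear in $\varepsilon$ is elementary. Its constant, however, contains the ratio of the largest to the smallest distance between states, and this ratio is unbounded already for $n=3$. We ask for the best constant which, like $K$, is valid for every position of the states.

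Several earlier results are related to this question. Perturbation bounds such as those in \cite{mueller}, \cite{bozkurt}, \cite{zhou} can be expressed through the Lipschitz constant of the value function. The standard estimate of that constant, see \cite{hinderer}, \cite{rachelson}, \cite{asadi}, again requires $\alpha L_P<1$. Without this condition, the value function on a continuum of states may be only H\"older continuous, see \cite{maran} and \cite[Example 1]{wang}. In \cite[Theorem 1]{wang} the robust value function is shown to be Lipschitz nevertheless, with a constant of order $1/\varepsilon$, which does not yield a bound linear in $\varepsilon$. For continuous-time problems, sharp estimates of the dependence on the ball are given in \cite[Theorem 2.4]{gim}. None of these results exploits the number of states. With a single action the value function is a resolvent applied to the reward, and the existence of some geometry-free constant then follows from the Cayley--Hamilton theorem, in the spirit of the matrix estimates in \cite{davies}. That argument does not apply to the nonlinear Bellman equation. We are not aware of an earlier determination of the optimal constant for $\alpha L_P\geq1$, even for one action.

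To describe our answer, let
\begin{equation}\label{eq_theta}
\theta:=\frac{\alpha(L_P-1)}{1-\alpha}.
\end{equation}
For $1\leq L_P<1/\alpha$ one has $K=\frac{1+\alpha}{(1-\alpha)^2}\sum_{k=0}^\infty\theta^k$, and the condition $\alpha L_P\geq1$ is equivalent to $\theta\geq 1$. Theorem~\ref{thm_1} states that for $\theta\geq1$ the bound \eqref{eq_NS} remains true once this divergent series is \emph{cut off after $n-1$ terms}, and that for $q=1$ the resulting constant is \emph{optimal}. Theorems~\ref{thm_2} and~\ref{thm_3} show that the order $q$, which is invisible in \eqref{eq_NS}, governs the dependence on the horizon $H=1/(1-\alpha)$ whenever $L_P\geq1$. For fixed $n$ and $L_P>1$, the best constant is asymptotic to an explicit multiple of $H^{1+(n-1)/q}$. For fixed $n$ and $L_P=1$, where \eqref{eq_NS} applies and gives the order $H^2$, the true order is $H^{1+1/q}$.

Section~\ref{sec_setting} fixes the setting, Section~\ref{sec_main} contains the results and the extremal example, and Section~\ref{sec_proofs} contains the proofs.

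\section{Setting}\label{sec_setting}
We use the framework of \cite{NS}, with a finite state space and without any relation between $\alpha$ and $L_P$.

\subsection{Setting}
Let $\X\subset\R^d$ consist of $n\geq2$ points, let $A\subset\R^m$ be nonempty and compact, and let $(X_t)_{t\in\N_0}$ be the canonical process on $\X^{\N_0}$. We write $\A$ for the set of policies $\ab=(a_t)_{t\in\N_0}$ with $a_t:\X\to A$, and $\mathcal M_1(\X)$ for the set of probability measures on $\X$. For $q\in\N$, the $q$-Wasserstein distance is
\[
d_{W_q}(\PP_1,\PP_2):=\min\Big\{\big(\E\|Y-Y'\|^q\big)^{1/q}~\Big|~Y\sim\PP_1,~Y'\sim\PP_2\Big\},
\]
where $\|\cdot\|$ is the Euclidean norm. Given $\varepsilon>0$ and a kernel $\Ph:\X\times A\to\mathcal M_1(\X)$, the ambiguity set is
\[
\mathcal P(x,a):=\big\{\PP\in\mathcal M_1(\X)~\big|~d_{W_q}(\PP,\Ph(x,a))\leq\varepsilon\big\}.
\]
Let $\mathfrak P_{x,\ab}$ be the set of laws of Markov chains started in $x$ whose transition probability at time $t$ from the state $y$ belongs to $\mathcal P(y,a_t(y))$, for all $t$ and $y$.

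\subsection{Problem Formulation and Standing Assumptions}
Let $\alpha\in(0,1)$, $L_r>0$, and $L_P\geq0$.

\begin{s_asu}[Reward function]\label{asu_r}
The function $r:\X\times A\times\X\to\R$ satisfies
\[
|r(x,a,y)-r(x',a',y')|\leq L_r\big(\|x-x'\|+\|a-a'\|+\|y-y'\|\big)\quad\text{for all }x,x',y,y'\in\X,~a,a'\in A.
\]
\end{s_asu}

\begin{s_asu}[Kernels]\label{asu_P}
The center $\Ph$ is continuous. The true kernel $\Pt$ satisfies $\Pt(x,a)\in\mathcal P(x,a)$ and
\[
d_{W_q}\big(\Pt(x,a),\Pt(x',a')\big)\leq L_P\big(\|x-x'\|+\|a-a'\|\big)\quad\text{for all }x,x'\in\X,~a,a'\in A.
\]
\end{s_asu}

Let $\Pt_{x,\ab}\in\mathfrak P_{x,\ab}$ be the law generated by the true kernel. The two value functions are
\begin{align*}
V(x)&:=\sup_{\ab\in\A}\inf_{\PP\in\mathfrak P_{x,\ab}}\E_\PP\bigg[\sum_{t=0}^\infty\alpha^tr(X_t,a_t(X_t),X_{t+1})\bigg],\\
\Vt(x)&:=\sup_{\ab\in\A}\E_{\Pt_{x,\ab}}\bigg[\sum_{t=0}^\infty\alpha^tr(X_t,a_t(X_t),X_{t+1})\bigg].
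\end{align*}
Clearly $V\leq\Vt$. As $r$ is bounded, the Bellman equations
\begin{align}
V(x)&=\sup_{a\in A}\min_{\PP\in\mathcal P(x,a)}\int_\X\big(r(x,a,y)+\alpha V(y)\big)\,\PP(\D y),\label{eq_bellman_rob}\\
\Vt(x)&=\max_{a\in A}\int_\X\big(r(x,a,y)+\alpha \Vt(y)\big)\,\Pt(x,a)(\D y)\label{eq_bellman_true}
\end{align}
hold for every $\alpha\in(0,1)$, see \cite[Theorem 2.7 and Proposition 3.1]{NSS} and \cite[Chapter 6]{puterman}.

Throughout, $\nu=2$ refers to the general case and $\nu=1$ to the special case $\Pt=\Ph$. Given $n,q,\alpha,L_P$, and $\nu$, we study the \emph{optimal constant}
\begin{equation}\label{eq_C}
C_{n,q}:=\sup\frac{\Vt(x_0)-V(x_0)}{L_r\varepsilon}.
\end{equation}
The supremum runs over all $d,m\in\N$, all $L_r,\varepsilon>0$, all $(\X,A,r,\Ph,\Pt)$ as above (with $\Pt=\Ph$ if $\nu=1$), and all $x_0\in\X$. In this notation, \eqref{eq_NS} gives $C_{n,q}\leq\nu K$ if $\alpha L_P<1$.

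\section{Main Results}\label{sec_main}
Our first result concerns exactly those parameters for which \eqref{eq_NS} is not available.

\begin{thm}\label{thm_1}
Let Assumptions~\ref{asu_r} and~\ref{asu_P} hold, and let $\alpha L_P\geq1$.
\begin{itemize}
\item[(i)] For every $q\in\N$ and $x_0\in\X$,
\begin{equation}\label{eq_main}
0\leq\Vt(x_0)-V(x_0)\leq \nu L_r\varepsilon\,\frac{1+\alpha}{(1-\alpha)^2}\sum_{k=0}^{n-2}\bigg(\frac{\alpha(L_P-1)}{1-\alpha}\bigg)^k.
\end{equation}
\item[(ii)] For $q=1$ this constant is optimal, that is,
\[
C_{n,1}=\nu\,\frac{1+\alpha}{(1-\alpha)^2}\sum_{k=0}^{n-2}\theta^k.
\]
\end{itemize}
\end{thm}

The bound \eqref{eq_main} is linear in $\varepsilon$ and depends neither on $d$, nor on the action space, nor on the distances between the states. For $q\geq2$ and long horizons it can be reduced substantially. For $L>1$ define
\begin{equation}\label{eq_gamma_lambda}
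\varphi(p):=\frac{\alpha p}{1-\alpha+\alpha p},\qquad
\gamma:=\sup_{0<p\leq1}\frac{p^{1-1/q}}{1-\alpha+\alpha p},\qquad
\lambda(L):=\sup_{0<p\leq1}\varphi(p)\Big(1+\frac{L^q-1}{p}\Big)^{1/q}.
\end{equation}
The choice $p=1$ shows that $\lambda(L)\geq\alpha L$.

\begin{thm}\label{thm_2}
Let $q\in\N$ and $\alpha L_P\geq1$. Then, for every $L>L_P$,
\[
\frac{1+\alpha}{1-\alpha}\,\nu^{1/q}\gamma\,\lambda(L_P)^{n-2}\leq C_{n,q}\leq\frac{1+\alpha}{1-\alpha}\Big(\nu^{1/q}\gamma+\frac{\nu}{L-L_P}\Big)\sum_{k=0}^{n-2}\big(1+\lambda(L)\big)^k.
\]
\end{thm}

Next we turn to the parameters covered by \eqref{eq_NS}. Here the inner sum in \eqref{eq_NS} can be replaced by an $\ell^q$-norm at the cost of a factor depending on $n$.

\begin{thm}\label{thm_3}
Let $q\in\N$ and $\alpha L_P<1$.
\begin{itemize}
\item[(i)] We have
\[
C_{n,q}\leq\nu^{1/q}(n-1)^{1-1/q}(1+\alpha)\sum_{i=0}^\infty\alpha^i\bigg(\sum_{j=0}^iL_P^{qj}\bigg)^{1/q}.
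\]
\item[(ii)] Let $L_P\leq1$, and put
\[
\tau:=\frac1{1-\alpha L_P^q},\qquad \Psi:=\frac{1+\alpha}{1-\alpha}\,(\nu\tau)^{1/q}\min\{n-1,\tau\}^{1-1/q}.
\]
Then $\Psi/2\leq C_{n,q}\leq2q\Psi$. If $n-1\leq\tau$, then $C_{n,q}\leq\Psi$.
\item[(iii)] We have $C_{n,1}=\nu K$ if $L_P\leq1$, and $(1-\theta^{n-1})\nu K\leq C_{n,1}\leq\nu K$ if $L_P>1$.
\end{itemize}
\end{thm}

The three theorems determine how the optimal constant grows. We write $\asymp$ if the ratio of two quantities stays between positive constants, and $\sim$ if it tends to one.

\begin{cor}\label{cor}
Fix $q\in\N$ and $L_P\geq0$.
\begin{itemize}
\item[(i)] Fix $n\geq2$ and let $H=1/(1-\alpha)\to\infty$. Then $C_{n,q}\asymp H$ if $L_P<1$, and $C_{n,q}\asymp H^{1+1/q}$ if $L_P=1$. If $L_P>1$, then
\[
C_{n,q}\sim2\nu^{1/q}\,c_q^{\,n-1}\,(L_P^q-1)^{(n-2)/q}\,H^{1+(n-1)/q},
\]
where $c_1:=1$ and $c_q:=(q-1)^{1-1/q}/q$ for $q\geq2$.
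\item[(ii)] Fix $\alpha$ and let $n\to\infty$. Then $C_{n,q}$ is bounded if $\alpha L_P<1$, and $C_{n,q}\asymp n$ if $\alpha L_P=1$. If $\alpha L_P>1$, then
\[
1<\lambda(L_P)\leq\liminf_{n\to\infty}C_{n,q}^{1/n}\leq\limsup_{n\to\infty}C_{n,q}^{1/n}\leq\lambda(L_P)+1.
\]
\end{itemize}
\end{cor}

\begin{rem}\label{rem_lip}
The proof of Theorem~\ref{thm_1} also yields a statement about non-robust problems. Suppose that $r(x,a,y)$ does not depend on $y$. For $\alpha L_P<1$, the classical bound on the Lipschitz constant of $\Vt$ is $L_r/(1-\alpha L_P)$. For $\alpha L_P\geq1$ and $n$ states, we obtain the bound
\[
\frac{L_r}{1-\alpha}\sum_{k=0}^{n-2}\theta^k,
\]
which is optimal for $q=1$. At $\alpha L_P=1$ it equals $(n-1)L_r/(1-\alpha)$.
\end{rem}

\begin{rem}
For fixed $\alpha$ and $n$, we determine $C_{n,q}$ exactly only if $q=1$ and either $L_P\leq1$ or $\alpha L_P\geq1$. Moreover, $C_{n,q}$ is a worst case over all positions of the states. For a particular set, such as an evenly spaced grid, the best constant may be much smaller.
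\end{rem}

All lower bounds for $L_P>1$ come from the following example.

\begin{exa}[Escalating Losses]\label{exa}
Let $L_P>1$ and $p_0,p\in(0,1]$. Put
\[
R:=\Big(1+\frac{L_P^q-1}{p}\Big)^{1/q},\qquad z_0:=0,\qquad z_k:=\varepsilon\Big(\frac{\nu}{p_0}\Big)^{1/q}R^{k-1}\quad(1\leq k\leq n-1),
\]
and $\X:=\{z_0,\dots,z_{n-1}\}\subset\R$. There is one action, which we omit from the notation. The state is a running loss, and the reward is $r(x,y):=-L_r(x+y)$. In each period the loss is multiplied by $R$ with probability $p$, until it reaches its maximum:
\[
\Pt(x):=\operatorname{Law}\big(\min\{\xi x,z_{n-1}\}\big),\qquad \xi\sim(1-p)\delta_1+p\delta_R.
\]
With $\mu_u:=(1-u)\delta_0+u\delta_{z_1}$, the center is given by $\Ph(0):=\mu_{(1-1/\nu)p_0}$ and $\Ph(x):=\Pt(x)$ for $x\neq0$.

Under the true kernel the state $0$ is absorbing. The robust agent, however, must allow for the transition law $\mu_{p_0}$ at $0$, which sets off the escalation. As $\varepsilon$ is arbitrary, the example can be scaled so that $\X\subset[0,1]$ and $|r|\leq2L_r$, without changing the ratio in \eqref{eq_C}.
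\end{exa}

\section{Proof of the main results}\label{sec_proofs}
Section~\ref{sec_aux} turns the Bellman equations into an inequality for a function of one variable, which is piecewise affine in a power of that variable. Its kinks lie at distances between states, and a minimum spanning tree confines these distances to $n-1$ intervals. The theorems are deduced in the subsequent sections.

\subsection{Auxiliary Results}\label{sec_aux}
Put $\kappa_r:=L_r(1+\alpha)$ and, for $x,x'\in\X$,
\begin{align*}
\Gr(x,x')&:=L_r\|x-x'\|+\alpha\big(\Vt(x)-V(x')\big),\\
\Gt(x,x')&:=L_r\|x-x'\|+\alpha\big(\Vt(x)-\Vt(x')\big).
\end{align*}

\begin{defn}
Let $\bar q\in\{1,q\}$, $\kappa>0$, and $\rho\geq0$. A function $G:\X^2\to\R$ is \emph{of type} $(\bar q,\kappa,\rho)$ if for all $x,x'\in\X$ there is an $\X^2$-valued random pair $(Y,Y')$ such that
\[
\big(\E\|Y-Y'\|^{\bar q}\big)^{1/\bar q}\leq L_P\|x-x'\|+\rho\qquad\text{and}\qquad G(x,x')\leq\kappa\|x-x'\|+\alpha\,\E\, G(Y,Y').
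\]
\end{defn}

The first lemma is a form of the coupling step in \cite[Lemmas 4.1 and 4.2]{NS}.

\begin{lem}\label{lem_step}
For all $x,x'\in\X$ there are $a\in A$ and $\Q\in\mathcal P(x',a)$ such that every coupling $(Y,Y')$ of $\Pt(x,a)$ and $\Q$ satisfies
\begin{equation}\label{eq_step}
\Gr(x,x')\leq\kappa_r\|x-x'\|+\alpha\,\E\,\Gr(Y,Y').
\end{equation}
Moreover, $\Gr$ is of type $(q,\kappa_r,\nu\varepsilon)$ and $\Gt$ is of type $(1,\kappa_r,0)$.
\end{lem}
\begin{proof}
Let $a$ attain the maximum in \eqref{eq_bellman_true} at $x$, and let $\Q$ attain the minimum in \eqref{eq_bellman_rob} at $(x',a)$. Then
\begin{align*}
\Vt(x)-V(x')&\leq\E\big[r(x,a,Y)-r(x',a,Y')+\alpha\big(\Vt(Y)-V(Y')\big)\big]\\
&\leq L_r\|x-x'\|+\E\,\Gr(Y,Y').
\end{align*}
Multiplying by $\alpha$ and adding $L_r\|x-x'\|$ gives \eqref{eq_step}. The triangle inequality gives $d_{W_q}(\Pt(x,a),\Q)\leq L_P\|x-x'\|+\nu\varepsilon$, so an optimal coupling shows that $\Gr$ has the stated type. For $\Gt$ we repeat the argument with $\Vt$ in place of $V$ and $\Pt(x',a)$ in place of $\Q$, and use $d_{W_1}\leq d_{W_q}$.
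\end{proof}

Let $\mathcal D:=\{\|x-x'\|\mid x,x'\in\X,~x\neq x'\}$ be the set of distances.

\begin{lem}\label{lem_env}
Let $G$ be of type $(\bar q,\kappa,\rho)$. For $s\geq0$ define
\[
f(s):=\max\big\{\E\, G(W,W')~\big|~(W,W')\text{ is $\X^2$-valued},~\E\|W-W'\|^{\bar q}\leq s^{\bar q}\big\}.
\]
\begin{itemize}
\item[(i)] The function $f$ is continuous, nondecreasing, and constant on $[\max\mathcal D,\infty)$. It satisfies $G(x,x')\leq f(\|x-x'\|)$ and $f(0)=\max_xG(x,x)$.
\item[(ii)] The value $f(s)$ is a concave function of $s^{\bar q}$. It is an affine function of $s^{\bar q}$ when $s$ ranges over an interval whose interior does not meet $\mathcal D$.
\item[(iii)] We have $f(s)\leq\kappa s+\alpha f(L_Ps+\rho)$ for all $s\geq0$.
\end{itemize}
\end{lem}
\begin{proof}
The graph of $u\mapsto f(u^{1/\bar q})$ is the upper boundary of the planar polyhedron
\[
\operatorname{conv}\big\{\big(\|x-x'\|^{\bar q},G(x,x')\big)~\big|~x,x'\in\X\big\}+[0,\infty)\times(-\infty,0].
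\]
Its vertices are among the finitely many listed points, which proves (i) and (ii).

For (iii), let $(W,W')$ attain $f(s)$. Conditionally on $(W,W')=(x,x')$, draw $(Y,Y')$ as in the definition of the type. By Minkowski's inequality,
\[
\big(\E\|Y-Y'\|^{\bar q}\big)^{1/\bar q}\leq\big(\E(L_P\|W-W'\|+\rho)^{\bar q}\big)^{1/\bar q}\leq L_Ps+\rho.
\]
Hence $f(s)\leq\kappa\,\E\|W-W'\|+\alpha\,\E\, G(Y,Y')\leq\kappa s+\alpha f(L_Ps+\rho)$.
\end{proof}

Fix a minimum spanning tree of $\X$. Number its edges so that their lengths satisfy $\ell_1\leq\dots\leq\ell_{n-1}$, and put $S_k:=\ell_1+\dots+\ell_k$. The next lemma is a standard property of such trees, compare \cite{gower}.

\begin{lem}\label{lem_tree}
We have $\mathcal D\subset[S_1,S_{n-1}]$, and no $s\in\mathcal D$ satisfies $S_{k-1}<s<\ell_k$ for some $2\leq k\leq n-1$. Moreover, $\max\{\|y-z\|,\|z-y'\|\}\geq\ell_2$ for any three distinct points $y,z,y'\in\X$.
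\end{lem}
\begin{proof}
Let $x\neq x'$, and let $j$ be the largest index of an edge on the tree path from $x$ to $x'$. The triangle inequality gives $\|x-x'\|\leq S_j$. Also $\|x-x'\|\geq\ell_j$, since otherwise replacing the $j$-th edge by $\{x,x'\}$ would produce a shorter spanning tree. Thus $\mathcal D\subset\bigcup_j[\ell_j,S_j]$, which implies the first two claims. The last claim holds because $j=1$ occurs for only one unordered pair of points.
\end{proof}

Each interval $[\ell_k,S_k]$ may contain many kinks of $f$. The following lemma shows that, for $\theta\geq1$, the whole passage from $S_k$ to $S_{k-1}$ nevertheless costs only one factor $\theta$. We write $f'_+$ for the right derivative.

\begin{lem}\label{lem_key}
Let $B>0$ and $\theta\geq1$. Let $f:[0,\infty)\to[0,\infty)$ be continuous and piecewise affine with finitely many pieces, and suppose that
\begin{equation}\label{eq_diff}
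\frac{f(s)}s\leq B+\theta f'_+(s)\qquad\text{for all }s>0.
\end{equation}
If $0<u\leq v$ and $f$ is affine on $[u,v]$, then
\[
\frac{f(u)}u\leq B+\theta\,\frac{f(u+v)}{u+v}.
\]
\end{lem}
\begin{proof}
Define $\beta$ by $f(u)/u=B+\theta\beta$, and let $h(s):=f(s)-\beta s$. We have to show that $h(u+v)\geq0$. This is clear if $\beta\leq0$, so let $\beta>0$. Then
\[
\eta:=B+(\theta-1)\beta>0\qquad\text{and}\qquad h(u)=\eta u.
\]
By \eqref{eq_diff} we have $f'_+(u)\geq\beta$. As $f$ is affine on $[u,v]$, it follows that $h(v)\geq\eta u$. At every $s>0$ with $h(s)\geq0$, inequality \eqref{eq_diff} yields
\[
h'_+(s)\geq\frac{\beta-B}{\theta}-\beta=-\frac\eta\theta\geq-\eta.
\]
Suppose that $h(u+v)<0$, and let $s^*\in(v,u+v)$ be the first zero of $h$ after $v$. Then $0=h(s^*)\geq\eta u-\eta(s^*-v)>0$, a contradiction.
\end{proof}

\begin{lem}\label{lem_lip}
Let $\alpha L_P\geq1$. Let $G$ be of type $(1,\kappa,0)$ with $G(x,x)=0$ for all $x\in\X$. Then
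\[
G(x,x')\leq\frac{\kappa}{1-\alpha}\bigg(\sum_{k=0}^{n-2}\theta^k\bigg)\|x-x'\|\qquad\text{for all }x,x'\in\X.
\]
\end{lem}
\begin{proof}
Let $f$ be given by Lemma~\ref{lem_env} with $\bar q=1$. It is concave and nondecreasing with $f(0)=0$, so $\sigma(s):=f(s)/s$ is nonincreasing. By Lemma~\ref{lem_env}(iii) and concavity,
\[
f(s)\leq\kappa s+\alpha f(s)+\alpha(L_P-1)sf'_+(s).
\]
This is \eqref{eq_diff} with $B:=\kappa/(1-\alpha)$ and with $\theta\geq1$ from \eqref{eq_theta}. Since $f$ is constant on $[S_{n-1},\infty)$, we obtain $\sigma(S_{n-1})\leq B$.

For $2\leq k\leq n-1$ put $u:=S_{k-1}$ and $v:=\max\{u,\ell_k\}$. By Lemmas~\ref{lem_env}(ii) and~\ref{lem_tree}, $f$ is affine on $[u,v]$. Since $u+v\geq S_k$, Lemma~\ref{lem_key} gives
\[
\sigma(S_{k-1})\leq B+\theta\sigma(u+v)\leq B+\theta\sigma(S_k).
\]
Therefore $\sigma(S_1)\leq B\sum_{k=0}^{n-2}\theta^k$. For $x\neq x'$ we have $\|x-x'\|\geq S_1$, and hence $G(x,x')\leq f(\|x-x'\|)\leq\sigma(S_1)\|x-x'\|$.
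\end{proof}

For general $q$ we use the following counterpart.

\begin{lem}\label{lem_q}
Let $L>L_P\geq1$. Let $G$ be of type $(q,\kappa,\rho)$ with $\rho>0$, and let $f$ be given by Lemma~\ref{lem_env} with $\bar q=q$. Put
\[
s_0:=\frac{\rho}{L-L_P},\qquad Z_k:=\frac{\kappa}{1-\alpha}\sum_{j=0}^{n-1-k}\big(1+\lambda(L)\big)^j.
\]
Then $f(s)\leq Z_ks$ whenever $1\leq k\leq n-1$ and $s\geq\max\{S_k,s_0\}$.
\end{lem}
\begin{proof}
For $s\geq s_0$ we have $L_Ps+\rho\leq Ls$, so that
\begin{equation}\label{eq_rec}
f(s)\leq\kappa s+\alpha f(Ls).
\end{equation}
We use downward induction on $k$. If also $s\geq S_{n-1}$, then $f(Ls)=f(s)$, and \eqref{eq_rec} gives the claim for $k=n-1$.

Suppose that the claim holds for some $k\geq2$, and let $s\geq\max\{S_{k-1},s_0\}$. Put
\[
R:=\max\{L,\ell_k/s\},\qquad p:=\frac{L^q-1}{R^q-1}\in(0,1].
\]
Then $f(Ls)=(1-p)f(s)+pf(Rs)$. Indeed, this is trivial if $R=L$. Otherwise $Rs=\ell_k$, the interval $(s,Rs)$ does not meet $\mathcal D$, and $(Ls)^q=(1-p)s^q+p(Rs)^q$, so that Lemma~\ref{lem_env}(ii) applies.

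We insert this identity into \eqref{eq_rec} and solve for $f(s)$. Since $f$ is nondecreasing and $(R+1)s\geq\max\{S_k,s_0\}$, the induction hypothesis gives
\[
f(s)\leq\frac{\kappa s}{1-\alpha+\alpha p}+\varphi(p)f(Rs)\leq\frac{\kappa s}{1-\alpha}+\varphi(p)(R+1)Z_ks.
\]
Finally, $\varphi(p)\leq1$ and $\varphi(p)R\leq\lambda(L)$ by \eqref{eq_gamma_lambda}. Hence $f(s)\leq Z_{k-1}s$.
\end{proof}

Our last lemma evaluates Example~\ref{exa}.

\begin{lem}\label{lem_exa}
Let $L_P>1$ and $p_0,p\in(0,1]$, and let $R$ be as in Example~\ref{exa}. Then
\begin{equation}\label{eq_lower}
C_{n,q}\geq\frac{1+\alpha}{1-\alpha}\cdot\frac{\nu^{1/q}p_0^{1-1/q}}{1-\alpha+\alpha p_0}\cdot\Sigma(p),\qquad\Sigma(p):=1+\Big(1-\frac1R\Big)\sum_{k=1}^{n-2}\big(R\varphi(p)\big)^k.
\end{equation}
In particular,
\begin{equation}\label{eq_lower_2}
C_{n,q}\geq\frac{1+\alpha}{1-\alpha}\,\nu^{1/q}\gamma\,\lambda(L_P)^{n-2}\qquad\text{and}\qquad C_{n,1}\geq\nu\,\frac{1+\alpha}{(1-\alpha)^2}\sum_{k=0}^{n-2}\theta^k.
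\end{equation}
\end{lem}
\begin{proof}
We have $\E\,\xi^q=L_P^q$. Using the same $\xi$ for two states therefore shows that $\Pt$ is $L_P$-Lipschitz. Moreover, $d_{W_q}(\mu_u,\mu_v)^q=|u-v|z_1^q$ and $p_0z_1^q=\nu\varepsilon^q$. Hence both $\Pt(0)=\mu_0$ and $\mu_{p_0}$ belong to $\mathcal P(0)$. Thus Assumptions~\ref{asu_r} and~\ref{asu_P} hold, and $\Ph=\Pt$ if $\nu=1$.

Clearly $\Vt(0)=0$. Consider the admissible chain which starts in $0$ and uses $\mu_{p_0}$ at $0$ and $\Pt$ elsewhere. It visits $z_1,\dots,z_{n-1}$ in this order. The hitting time $T_k$ of $z_k$ is a sum of $k$ independent geometric random variables with values in $\N$, so that $\E\,\alpha^{T_k}=\varphi(p_0)\varphi(p)^{k-1}$. Since $X_t=\sum_{k=1}^{n-1}(z_k-z_{k-1})\mathbf 1_{\{T_k\leq t\}}$, we get
\[
-V(0)\geq\kappa_r\sum_{t=1}^\infty\alpha^{t-1}\E X_t=\frac{\kappa_r}{\alpha(1-\alpha)}\sum_{k=1}^{n-1}(z_k-z_{k-1})\,\E\,\alpha^{T_k}=\frac{\kappa_r z_1\varphi(p_0)}{\alpha(1-\alpha)}\,\Sigma(p).
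\]
This is \eqref{eq_lower}.

From $\varphi(p)\leq1$ and $1+(1-1/R)\sum_{k=1}^{n-2}R^k=R^{n-2}$ we see that $\Sigma(p)\geq(R\varphi(p))^{n-2}$. Taking suprema over $p_0$ and $p$ gives the first inequality in \eqref{eq_lower_2}. If $q=1$ and $p\downarrow0$, then $R\to\infty$ and $R\varphi(p)\to\theta$, so that $\Sigma(p)\to\sum_{k=0}^{n-2}\theta^k$. Letting also $p_0\downarrow0$ gives the second inequality.
\end{proof}

From now on let $\Delta:=\max_{x\in\X}(\Vt(x)-V(x))$, and let $x^*$ be a maximizer. Then
\[
\Gr(y,y)\leq\Gr(x^*,x^*)=\alpha\Delta\qquad\text{for all }y\in\X.
\]

\subsection{Proof of Theorem~\ref{thm_1} and Remark~\ref{rem_lip}}
\begin{itemize}
\item[(i)] Put $\Lambda:=\frac{\kappa_r}{1-\alpha}\sum_{k=0}^{n-2}\theta^k$. By Lemmas~\ref{lem_step} and~\ref{lem_lip},
\[
\Gr(y,y')=\Gt(y,y')+\alpha\big(\Vt(y')-V(y')\big)\leq\Lambda\|y-y'\|+\alpha\Delta.
\]
As $\Gr$ is of type $(q,\kappa_r,\nu\varepsilon)$, the choice $x=x'=x^*$ gives a pair $(Y,Y')$ with $\E\|Y-Y'\|\leq\nu\varepsilon$ and
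\[
\Delta\leq\E\,\Gr(Y,Y')\leq\Lambda\nu\varepsilon+\alpha\Delta.
\]
Hence $\Delta\leq\Lambda\nu\varepsilon/(1-\alpha)$, which is \eqref{eq_main}.
\item[(ii)] This follows from (i) and \eqref{eq_lower_2}.
\end{itemize}
In the situation of Remark~\ref{rem_lip}, the argument of Lemma~\ref{lem_step} shows that $(x,x')\mapsto\Vt(x)-\Vt(x')$ is of type $(1,L_r,0)$. Lemma~\ref{lem_lip} then gives the stated bound. For optimality, take Example~\ref{exa} with $q=1$ and $r(x,y):=-L_rx$. The computation of Lemma~\ref{lem_exa}, applied to the true chain started in $z_1$, gives
\[
\frac{\Vt(0)-\Vt(z_1)}{z_1}=\frac{L_r\Sigma(p)}{1-\alpha}.
\]
It remains to let $p\downarrow0$.\qed

\subsection{Proof of Theorem~\ref{thm_2}}
The lower bound is contained in \eqref{eq_lower_2}. For the upper bound we apply Lemma~\ref{lem_q} to $\Gr$, with $\kappa=\kappa_r$ and $\rho=\nu\varepsilon$, and use the notation $f,s_0,Z_k$ from there.

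Take $a$ and $\Q$ from Lemma~\ref{lem_step} for $x=x'=x^*$. Gluing two optimal couplings gives a triple $(Y,\widehat Y,Y')$ with marginals $\Pt(x^*,a)$, $\Ph(x^*,a)$, and $\Q$ such that
\[
\E\|Y-\widehat Y\|^q\leq(\nu-1)\varepsilon^q,\qquad\E\|\widehat Y-Y'\|^q\leq\varepsilon^q.
\]
Thus $U:=\max\{\|Y-\widehat Y\|,\|\widehat Y-Y'\|\}$ satisfies $\E\, U^q\leq\nu\varepsilon^q$. We claim that
\begin{equation}\label{eq_claim}
\Gr(Y,Y')\leq Z_1(U+s_0)\qquad\text{on }\{Y\neq Y'\}.
\end{equation}
If $\widehat Y\in\{Y,Y'\}$, then $U=\|Y-Y'\|\geq S_1$, and so $\Gr(Y,Y')\leq f(U+s_0)\leq Z_1(U+s_0)$. Otherwise the three points are distinct, and Lemma~\ref{lem_tree} gives $2U\geq2\ell_2\geq S_2$. Hence
\[
\Gr(Y,Y')\leq f(2U+s_0)\leq Z_2(2U+s_0).
\]
Since $\lambda(L)\geq\alpha L\geq1$, we have $Z_1\geq2Z_2$, and \eqref{eq_claim} follows.

Let $p$ be the probability of $\{Y\neq Y'\}$. By \eqref{eq_step} we have $\Delta\leq\E\,\Gr(Y,Y')$. If $p=0$, this forces $\Delta=0$. If $p>0$, then \eqref{eq_claim} and H\"older's inequality give
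\[
\Delta\leq(1-p)\alpha\Delta+Z_1\big(\nu^{1/q}\varepsilon\, p^{1-1/q}+s_0p\big).
\]
Since $p\leq1-\alpha+\alpha p$, we conclude that $\Delta\leq Z_1(\nu^{1/q}\varepsilon\gamma+s_0)$. This is the asserted bound.\qed

\subsection{Proof of Theorem~\ref{thm_3}}
\begin{itemize}
\item[(i)] We use the power-weighted path metric known from first-passage percolation \cite{howard},
\[
\varrho(x,x'):=\min\bigg\{\sum_{i=1}^k\|y_i-y_{i-1}\|^q~\bigg|~k\in\N_0,~y_0,\dots,y_k\in\X,~y_0=x,~y_k=x'\bigg\}.
\]
A minimizing path can be chosen without repeated points, and then has at most $n-1$ steps. By H\"older's inequality,
\begin{equation}\label{eq_rho}
\varrho(x,x')\leq\|x-x'\|^q\leq(n-1)^{q-1}\varrho(x,x').
\end{equation}
Let $d_\varrho$ be the $1$-Wasserstein distance over $(\X,\varrho)$, so that $d_\varrho\leq d_{W_q}^q$. Given $x,x'$, take $a$ and $\Q$ from Lemma~\ref{lem_step}. We apply the triangle inequality for $d_\varrho$, first along the measures $\Pt(y_i,a)$ for a minimizing path, and then through $\Ph(x',a)$. This yields
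\[
d_\varrho\big(\Pt(x,a),\Q\big)\leq L_P^q\,\varrho(x,x')+\nu\varepsilon^q.
\]
For each $(x,x')$ choose a coupling which is optimal for $d_\varrho$. These couplings are the transition probabilities of a Markov chain $(Y_t,Y'_t)$ on $\X^2$, which we start in $(x^*,x^*)$. By induction,
\[
\E\,\varrho(Y_{i+1},Y'_{i+1})\leq\nu\varepsilon^q\sum_{j=0}^iL_P^{qj}.
\]
As $\Gr$ is bounded, iterating \eqref{eq_step} and dividing by $\alpha$ gives
\[
\Delta\leq\kappa_r\sum_{i=0}^\infty\alpha^i\,\E\|Y_{i+1}-Y'_{i+1}\|.
\]
The claim now follows from \eqref{eq_rho} and Jensen's inequality.

\item[(ii)] Jensen's inequality with the weights $(1-\alpha)\alpha^i$ bounds the series in (i) by $\tau^{1/q}/(1-\alpha)$. This proves $C_{n,q}\leq\Psi$ if $n-1\leq\tau$. If $n-1>\tau$, then \eqref{eq_NS} and $1-\alpha L_P^q\leq1-(\alpha L_P)^q\leq q(1-\alpha L_P)$ give $C_{n,q}\leq\nu K\leq2q\Psi$.

For the lower bound let $N:=n-1$, $p\in(0,1]$, and $g:=\varepsilon(\nu/p)^{1/q}$. We take $\X:=\{0,g,\dots,Ng\}$, one action, and $r(x,y):=-L_r(x+y)$. For $u\in[0,1]$ put
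\[
\PP_u(x):=\operatorname{Law}\big(\min\{\xi x+\zeta g,Ng\}\big),
\]
where $\xi$ and $\zeta$ are independent Bernoulli variables with means $L_P^q$ and $u$. Then $\PP_0$ is $L_P$-Lipschitz, and $d_{W_q}(\PP_u(x),\PP_v(x))^q\leq|u-v|g^q$. Hence $\Pt:=\PP_0$ and $\Ph:=\PP_{(1-1/\nu)p}$ satisfy Assumption~\ref{asu_P}. Moreover, $\PP_p(x)\in\mathcal P(x)$ for all $x$, and $\Vt(0)=0$.

For the chain with kernel $\PP_p$ started in $0$, let $w_k:=\sum_{t\geq0}\alpha^t\,\PP(X_{t+1}\geq kg)$. With $b:=\alpha L_P^q$, conditioning on the last step gives
\[
w_1=\frac{p}{1-\alpha}+b(1-p)w_1,\qquad w_k=b(1-p)w_k+bp\,w_{k-1}\quad(2\leq k\leq N).
\]
Consequently,
\[
\sum_{k=1}^Nw_k=\frac{p\tau}{1-\alpha}(1-\omega^N),\qquad\text{where }\omega:=\frac{bp}{1-b+bp}\leq\frac{p\tau}{1+p\tau}.
\]
Bernoulli's inequality gives $1-\omega^N\geq N/(N+p\tau)$. Since $-V(0)\geq\kappa_rg\sum_kw_k$, we obtain
\begin{equation}\label{eq_lower_3}
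C_{n,q}\geq\frac{1+\alpha}{1-\alpha}\,\nu^{1/q}\,p^{1-1/q}\,\tau\,\frac{N}{N+p\tau}.
\end{equation}
The choice $p=\min\{1,N/\tau\}$ yields $C_{n,q}\geq\Psi/2$.

\item[(iii)] The upper bound is \eqref{eq_NS}. If $L_P\leq1$, we put $q=1$ in \eqref{eq_lower_3} and let $p\downarrow0$. If $L_P>1$, we use \eqref{eq_lower_2} and the identity $1-\theta=(1-\alpha L_P)/(1-\alpha)$.\qed
\end{itemize}

\subsection{Proof of Corollary~\ref{cor}}
\begin{itemize}
\item[(i)] For $L_P\leq1$ the claims follow from Theorem~\ref{thm_3}(ii), since $\tau\geq1$ stays bounded if $L_P<1$, and $\tau=H$ if $L_P=1$.

Let $L_P>1$. Substituting $p=u(1-\alpha)/\alpha$ in \eqref{eq_gamma_lambda} gives
\[
\gamma=\alpha^{1/q-1}H^{1/q}\sup_{0<u\leq\alpha H}\frac{u^{1-1/q}}{1+u}.
\]
The supremum equals $c_q$ as soon as $\alpha H\geq q-1$, so $\gamma\sim c_qH^{1/q}$. Moreover, for every $L>1$,
\[
\alpha\gamma(L^q-1)^{1/q}\leq\lambda(L)\leq1+\alpha\gamma(L^q-1)^{1/q}.
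\]
Thus the lower bound in Theorem~\ref{thm_2} is asymptotic to the stated expression. For fixed $L>L_P$, the upper bound is asymptotic to the same expression with $L$ in place of $L_P$. We first let $H\to\infty$ and then $L\downarrow L_P$.

\item[(ii)] For $\alpha L_P<1$ we use \eqref{eq_NS}. If $\alpha L_P=1$, then $\theta=1$ and the bound \eqref{eq_main} is linear in $n$. So is the bound \eqref{eq_lower} with $p_0=p=1$, because then $R\varphi(p)=\alpha L_P=1$ and $R>1$.

If $\alpha L_P>1$, then $\lambda(L_P)\geq\alpha L_P>1$. We take $n$-th roots in Theorem~\ref{thm_2} and let $n\to\infty$. Finally we let $L\downarrow L_P$, using
\[
\lambda(L)\leq\Big(\frac{L^q-1}{L_P^q-1}\Big)^{1/q}\lambda(L_P),
\]
which is immediate from \eqref{eq_gamma_lambda}.\qed
\end{itemize}

\end{document}
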